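\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Proof of the Accelerated Rate\\ of a Proximal Bundle Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fersztand and Sun proposed a proximal bundle method that minimizes a smooth convex function to accuracy $\epsilon$ in $\cO(\epsilon^{-1/2}\log(1/\epsilon))$ iterations. We prove their theorem, for the same algorithm and every proximal parameter $\rho>0$, with three short lemmas that use only the textbook inequalities for smooth and for strongly convex functions. The original proof constructs a smooth lower model of the objective. We need no such model: it is enough that the bundle subproblem underestimates the proximal objective at a single point, the exact proximal point. The resulting bound has explicit constants. The coefficient of $\log(1/\epsilon)$ in the number of consecutive null steps grows linearly rather than cubically in $L/\rho$, where $L$ is the smoothness constant.
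\end{abstract}

\section{Introduction}

\subsection{Problem setup}
Let $f:\R^n\to\R$ be convex and $L$-smooth, meaning that $\nabla f$ is Lipschitz with constant $L>0$. We assume that
\begin{equation}\label{eq:problem}
  f^*=\min_{x\in\R^n} f(x)
\end{equation}
is attained at some $x^*$. A point $x$ is \emph{$\epsilon$-optimal} if $f(x)-f^*\le\epsilon$.

\subsection{Motivation}
D\'iaz and Grimmer \cite{DG} and Liang and Monteiro \cite{LM} asked whether the proximal bundle method (PBM) can be accelerated on problem \eqref{eq:problem}. Fersztand and Sun answered with the method recalled below as Algorithm~\ref{alg}. Write $\rho>0$ for its proximal parameter and $\kappa=L/\rho$. Their main result \cite[Theorem~26]{FS} says that, for $\epsilon\in(0,1)$, the method finds an $\epsilon$-optimal point within
\begin{equation}\label{eq:FS}
  \left(\frac{\sqrt{2\rho}\,\|x_0-x^*\|}{\sqrt\epsilon}+1\right)
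  \left(\frac{5\log(1/\epsilon)+\log(M/A)}
  {\log\bigl(1+(\kappa+8\kappa^2+16\kappa^3)^{-1}\bigr)}+1\right)
\end{equation}
iterations. Here $M$ and $A$ are suitable constants, independent of $\epsilon$, that depend polynomially on the problem parameters and their inverses.

The algorithm is short, but its analysis is long. The subproblem is first identified with a proximal step on the least smooth convex function that interpolates the bundle. This uses smooth convex interpolation \cite{THG}, conjugate duality, a sensitivity theorem for parametric programs \cite{BS} and an Ekeland-type argument. Serious steps are then counted by a theorem of He and Yuan \cite{HY}. Null steps are counted through an $\cO(1/\epsilon)$ bound on the proximal centers and three lemmas on an auxiliary gap. Our aim is a proof that can be checked in full without these tools.

\subsection{Contribution}
\begin{enumerate}
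\item We analyze the subproblem directly. One comparison at the exact proximal point (Lemma~\ref{lem:sub}) replaces the construction of the smooth model.
\item We deduce \eqref{eq:FS} from the two elementary inequalities \eqref{eq:smooth} and \eqref{eq:strong} below. No result on bundle methods, interpolation or inexact proximal point methods is assumed.
\item The same proof gives a sharper bound (Theorem~\ref{thm:main}). It replaces $\kappa+8\kappa^2+16\kappa^3$ by $\kappa$, the factor $5$ by $2$, and $M/A$ by an explicit constant.
\end{enumerate}

\subsection{Related work}

\paragraph{Accelerated bundle methods}
The algorithm, the bound \eqref{eq:FS} and the idea that a long run of null steps certifies near-optimality are due to \cite{FS}. We know of no other analysis of this algorithm. Later work accelerates the PBM with different algorithms. Liao, Madden and Zheng \cite{LMZ} use the classical descent test and obtain the optimal order $\cO(\epsilon^{-1/2})$. They combine the null step bound of \cite{DG} with the framework of Monteiro and Svaiter \cite{MS}. Zheng, Yin, Yang and Wu \cite{ZYYW} reach the same order with no null steps, by taking $\rho=L$ and adding a cut at every center. Lin and Zhang \cite{LZ} give a universal accelerated variant. These results do not cover the test and the update of Algorithm~\ref{alg}.

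\paragraph{Smooth lower models}
The least smooth interpolant of a bundle was also studied by Florea and Nesterov \cite{FN}. In the analysis of optimized gradient methods, including theirs, the left inequality of \eqref{eq:smooth} is applied at $x^*$, where the gradient is known to vanish. Lemma~\ref{lem:sub} uses the same device at the proximal point.

\paragraph{Serious and null steps}
The potential in Lemma~\ref{lem:serious} is that of Beck and Teboulle \cite{BT}, adapted to inexact proximal steps in \cite{HY}. The error condition \eqref{eq:relative} is of the type used in \cite{HY,MS}. Bounding accelerated iterates by writing them as convex combinations is also well known; see, e.g., \cite{GN}. The contraction in Lemma~\ref{lem:null} weighs the error of the newest cut against the increase of the subproblem value, as in \cite{LM,FS}. We measure that value against the exact proximal value, as in \cite{DR,DG}.

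\paragraph{Paper overview}
Sections~\ref{sec:alg} and~\ref{sec:ideas} recall the algorithm and outline the argument. Sections~\ref{sec:sub}--\ref{sec:null} prove one lemma each, and Section~\ref{sec:rate} combines them.

\subsection{Definitions and notations}
The norm is Euclidean. If $h$ is convex and $\beta$-smooth on $\R^n$, then for all $y,z$ \cite[Theorem~2.1.5]{N},
\begin{equation}\label{eq:smooth}
  \frac1{2\beta}\|\nabla h(z)-\nabla h(y)\|^2
  \le h(z)-h(y)-\langle\nabla h(y),z-y\rangle
  \le\frac\beta2\|z-y\|^2 .
\end{equation}
If $h$ is $\mu$-strongly convex, not necessarily differentiable, and $y$ is its minimizer, then for all $z$,
\begin{equation}\label{eq:strong}
  h(z)\ge h(y)+\frac\mu2\|z-y\|^2 .
\end{equation}
The \emph{cut} at a bundle point $y_i$ is $\ell_i(y)=f(y_i)+\langle\nabla f(y_i),y-y_i\rangle$.

\section{Analysis of the accelerated PBM}

\subsection{Algorithm description}\label{sec:alg}
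Algorithm~\ref{alg} is \cite[Algorithm~3]{FS}. The initial bundle is any finite family of points $(y_i)_{i\in\cI_0}$, indexed by nonpositive integers. It includes the point $y_0$ used in the first test, so that $0,k\in\cI_k$ for every $k$. The usual choice is $y_0=x_0$, but we do not require it.

\begin{algorithm}[ht]
\caption{Accelerated PBM of Fersztand and Sun}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\R^n$, an initial bundle $\cI_0$, $\rho>0$, and $C=2\kappa(\sqrt{2\kappa}+1)$ with $\kappa=L/\rho$
\State $\zeta_0\gets x_0$, \ $t_0\gets1$
\For{$k\ge0$}
  \State Let $y_{k+1}$ be the optimal $y$ in
  \begin{equation}\label{eq:qcqp}
  \begin{aligned}
    \min_{t\in\R,\;y\in\R^n}\quad & t+\frac\rho2\|y-x_k\|^2\\
    \text{s.t.}\quad & t\ge\ell_i(y)+\frac1{2L}\|\rho(x_k-y)-\nabla f(y_i)\|^2,\qquad i\in\cI_k
  \end{aligned}
  \end{equation}
  \State Evaluate $f$ and $\nabla f$ at $y_{k+1}$, and set $\cI_{k+1}\gets\cI_k\cup\{k+1\}$
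  \If{$C\|y_{k+1}-y_k\|\le\|x_k-y_{k+1}\|$} \Comment{serious step}
    \State $t_{k+1}\gets\frac12\bigl(1+\sqrt{1+4t_k^2}\bigr)$
    \State $\zeta_{k+1}\gets x_k-\frac1\rho\nabla f(y_{k+1})$
    \State $x_{k+1}\gets\zeta_{k+1}+\frac{t_k-1}{t_{k+1}}(\zeta_{k+1}-\zeta_k)$
  \Else \Comment{null step}
    \State $(x_{k+1},\zeta_{k+1},t_{k+1})\gets(x_k,\zeta_k,t_k)$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Our bounds involve the constants
\[
  R=\|x_0-x^*\|,\qquad D=\max\{R,\|y_0-x^*\|\},\qquad
  \tau=\frac{L}{L+\rho},\qquad B=\rho(3+\kappa)^4D^2 .
\]

\subsection{Main ideas behind the proof}\label{sec:ideas}
Eliminating $t$ from \eqref{eq:qcqp} shows that $y_{k+1}$ minimizes
\[
  Q_k(y)=\max_{i\in\cI_k}\Bigl\{\ell_i(y)+\frac1{2L}\|\rho(x_k-y)-\nabla f(y_i)\|^2\Bigr\}
  +\frac\rho2\|y-x_k\|^2 .
\]
This is a maximum of quadratics with the common Hessian $(\rho+\rho^2/L)I$, so it is $(\rho+\rho^2/L)$-strongly convex. We compare it with the proximal objective
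\[
  F_k(y)=f(y)+\frac\rho2\|y-x_k\|^2,
\]
which is strongly convex and $(L+\rho)$-smooth.

The inequality $Q_k\le F_k$ is false in general, since $Q_k(y_i)\ge F_k(y_i)+\frac1{2L}\|\nabla F_k(y_i)\|^2$ for $i\in\cI_k$. It does hold at the minimizer of $F_k$. There $\rho(x_k-y)=\nabla f(y)$, and each expression in braces becomes the lower bound on $f(y)$ given by \eqref{eq:smooth}. This one point suffices to control both the gap and the residual $\nabla F_k(y_{k+1})$ by the step length, where the gap and the step length are
\[
  \delta_k=\min F_k-\min Q_k,\qquad d_k=\|y_{k+1}-y_k\| .
\]
Either outcome of the test is then useful. If it passes, the residual is small enough for an accelerated step. If it fails, $\|\nabla f(x_k)\|$ is at most a constant times $d_k$, and $d_k$ decays geometrically along a run of null steps.

\subsection{An estimate for the bundle subproblem}\label{sec:sub}

\begin{lemma}\label{lem:sub}
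At every iteration, $0\le\delta_k\le\frac L2d_k^2$ and $\|\nabla F_k(y_{k+1})\|\le Ld_k$.
\end{lemma}

\begin{proof}
Let $p$ minimize $F_k$, and write $y=y_{k+1}$ and $e=\|\nabla F_k(y)\|$. Smoothness of $F_k$ gives $e\le(L+\rho)\|y-p\|$. Since $\nabla f(p)=\rho(x_k-p)$, the left inequality of \eqref{eq:smooth} gives $Q_k(p)\le F_k(p)$. Applying \eqref{eq:strong} to $Q_k$ and \eqref{eq:smooth} to $F_k$, we obtain
\begin{align*}
  \delta_k=F_k(p)-Q_k(y)&\ge\frac{\rho(L+\rho)}{2L}\|y-p\|^2\ge\frac{\rho\,e^2}{2L(L+\rho)},\\
  F_k(y)-F_k(p)&\ge\frac{e^2}{2(L+\rho)} .
\end{align*}
In particular, $0\le\delta_k\le F_k(y)-Q_k(y)$. Adding the two lines, and then using $k\in\cI_k$ and \eqref{eq:smooth}, yields
\begin{equation}\label{eq:sandwich}
  \frac{e^2}{2L}\le F_k(y)-Q_k(y)\le f(y)-\ell_k(y)\le\frac L2d_k^2 .
\end{equation}
Both claims follow.
\end{proof}

\subsection{Bound on the number of serious steps}\label{sec:serious}

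\begin{lemma}\label{lem:serious}
If iteration $k$ is the $s$-th serious step, then $f(\zeta_{k+1})-f^*\le 2\rho R^2/(s+1)^2$. Moreover, $\|x_k-x^*\|\le R$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Consider a serious step $k$ and write $x=x_k$, $y=y_{k+1}$, $\zeta=\zeta_{k+1}$. Then $y-\zeta=\nabla F_k(y)/\rho$, so $\|y-\zeta\|\le\kappa d_k$ by Lemma~\ref{lem:sub}. The test gives
\begin{equation}\label{eq:relative}
  \|x-\zeta\|\ge\|x-y\|-\|y-\zeta\|\ge(C-\kappa)d_k\ge\kappa^{3/2}d_k\ge\sqrt\kappa\,\|y-\zeta\| .
\end{equation}
Hence $f(\zeta)\le\ell_{k+1}(\zeta)+\frac L2\|\zeta-y\|^2\le\ell_{k+1}(\zeta)+\frac\rho2\|\zeta-x\|^2$. Now $\zeta$ minimizes $\ell_{k+1}+\frac\rho2\|\cdot-x\|^2$, and $\ell_{k+1}\le f$. By \eqref{eq:strong},
\begin{equation}\label{eq:threepoint}
  f(\zeta)+\frac\rho2\|\zeta-z\|^2\le f(z)+\frac\rho2\|x-z\|^2\qquad\text{for all }z\in\R^n .
\end{equation}

For every $k\ge0$ define
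\[
  v_k=\zeta_k+t_k(x_k-\zeta_k),\qquad
  E_k=t_k(t_k-1)\bigl(f(\zeta_k)-f^*\bigr)+\frac\rho2\|v_k-x^*\|^2 .
\]
A null step changes neither quantity. At a serious step, $t_{k+1}(t_{k+1}-1)=t_k^2$ and $v_{k+1}=\zeta_k+t_k(\zeta_{k+1}-\zeta_k)$. The convex combination $z=(1-1/t_k)\zeta_k+x^*/t_k$ therefore satisfies
\begin{gather*}
  t_k(x-z)=v_k-x^*,\qquad t_k(\zeta-z)=v_{k+1}-x^*,\\
  t_k^2\bigl(f(z)-f^*\bigr)\le t_k(t_k-1)\bigl(f(\zeta_k)-f^*\bigr).
\end{gather*}
Subtracting $f^*$ from both sides of \eqref{eq:threepoint} and multiplying by $t_k^2$ gives $E_{k+1}\le E_k$. Thus $E_k\le E_0=\rho R^2/2$ for all $k$.

Each serious step raises $t_k$ by at least $1/2$, so $t_k\ge(s+1)/2$ at the $s$-th one. The first claim follows from $t_k^2(f(\zeta_{k+1})-f^*)\le E_{k+1}$.

The bound on $E_k$ also places every $v_k$ in the closed ball of radius $R$ about $x^*$. This ball contains $\zeta_0$. Since $\zeta_{k+1}$ lies on the segment $[\zeta_k,v_{k+1}]$ and $x_k$ on the segment $[\zeta_k,v_k]$, it contains every $\zeta_k$ and every $x_k$.
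\end{proof}

\subsection{Bound on the number of consecutive null steps}\label{sec:null}

\begin{lemma}\label{lem:null}
If $r\ge2$ and iterations $k,\dots,k+r-1$ are null steps, then $f(x_k)-f^*\le B\tau^{r/2}$.
\end{lemma}

\begin{proof}
These iterations share the center $x=x_k$ and the function $F=F_k$. Let $m=k+r-1$ be the last of them. For $k\le j<m$ we have $Q_{j+1}\ge Q_j$, so \eqref{eq:strong} and Lemma~\ref{lem:sub} give
\[
  \delta_j-\delta_{j+1}\ge Q_j(y_{j+2})-Q_j(y_{j+1})\ge\frac\rho2d_{j+1}^2\ge\frac\rho L\delta_{j+1}\ge0 .
\]
Hence $\delta_{j+1}\le\tau\delta_j$, and $\frac\rho2d_m^2\le\delta_{m-1}\le\tau^{r-2}\delta_k$.

To bound $\delta_k$, use $\min F\le f(x)$ and $Q_k\ge\ell_0+\frac\rho2\|\cdot-x\|^2$. We have $\|x-y_0\|\le2D$ by Lemma~\ref{lem:serious} and $\|\nabla f(y_0)\|\le LD$ by smoothness, so
\[
  \delta_k\le f(x)-\ell_0(x)+\frac{\|\nabla f(y_0)\|^2}{2\rho}
  \le2LD^2+\frac{L^2D^2}{2\rho}\le\frac\rho2(2+\kappa)^2D^2 .
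\]
It follows that
\begin{equation}\label{eq:dm}
  d_m\le(2+\kappa)D\,\tau^{r/2-1}.
\end{equation}

The test fails at iteration $m$, so $\|x-y_{m+1}\|<Cd_m$. Also $C\le\kappa(4+\kappa)$, because $2\sqrt{2\kappa}\le2+\kappa$. By Lemma~\ref{lem:sub} and the smoothness of $F$,
\begin{equation}\label{eq:grad}
  \|\nabla f(x)\|=\|\nabla F(x)\|\le Ld_m+(L+\rho)Cd_m\le L(3+\kappa)^2d_m .
\end{equation}
Finally, convexity, Lemma~\ref{lem:serious} and $L/\tau=\rho(1+\kappa)$ give
\[
  f(x)-f^*\le D\,\|\nabla f(x)\|\le L(3+\kappa)^3D^2\tau^{r/2-1}\le B\tau^{r/2}. \qedhere
\]
\end{proof}

\subsection{Overall convergence rate}\label{sec:rate}

\begin{theorem}\label{thm:main}
Let $\rho>0$ and $\epsilon>0$. Either $x_0$ is $\epsilon$-optimal, or Algorithm~\ref{alg} produces an $\epsilon$-optimal iterate $x_k$ or $\zeta_k$ within $NT$ iterations, where
\[
  N=\left\lceil\frac{\sqrt{2\rho}\,\|x_0-x^*\|}{\sqrt\epsilon}\right\rceil,
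  \qquad
  T=\left\lceil\frac{2\log(B/\epsilon)}{\log(1+1/\kappa)}\right\rceil .
\]
In particular, the bound \eqref{eq:FS} holds for every $\epsilon\in(0,1)$, with $M/A=1+B^2$.
\end{theorem}

\begin{proof}
Suppose that $x_0$ is not $\epsilon$-optimal. Then $\epsilon<LR^2/2\le\tau B$. As $1/\tau=1+1/\kappa$, we have $T\ge2$ and $B\tau^{T/2}\le\epsilon$. Split the first $NT$ iterations into $N$ consecutive blocks of length $T$. If some block consists of null steps only, its center is $\epsilon$-optimal by Lemma~\ref{lem:null}. Otherwise there are at least $N$ serious steps, and the $N$-th produces an $\epsilon$-optimal point by Lemma~\ref{lem:serious}.

For $\epsilon<1$, the product $NT$ is at most \eqref{eq:FS}, because $2\log(B/\epsilon)\le5\log(1/\epsilon)+\log(1+B^2)$ and $\kappa\le\kappa+8\kappa^2+16\kappa^3$.
\end{proof}

\begin{remark}
For $\rho=L$ and $y_0=x_0$, the bound of Theorem~\ref{thm:main} is
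\[
  \left\lceil\sqrt{2LR^2/\epsilon}\,\right\rceil\cdot
  \left\lceil2\log_2\bigl(256\,LR^2/\epsilon\bigr)\right\rceil .
\]
The coefficient of $\log(1/\epsilon)$ in the second factor is $2/\log2\approx2.9$, against $5/\log(26/25)\approx127$ in \eqref{eq:FS}. As $\kappa\to\infty$, the two coefficients are asymptotic to $2\kappa$ and $80\kappa^3$.
\end{remark}

\section{Remarks and conclusion}

\paragraph{The point returned after null steps}
After a long run of null steps, \cite{FS} certifies a trial point, whereas Lemma~\ref{lem:null} certifies the center. The last trial point obeys the same bound. Indeed, \eqref{eq:sandwich} and $\delta_m\ge0$ give $f(y_{m+1})\le F(y_{m+1})\le\min F+\frac L2d_m^2\le f(x)+\frac L2d_m^2$. By \eqref{eq:dm}, \eqref{eq:grad} and $\tau^{r/2-1}\le1$,
\[
  f(y_{m+1})-f^*\le LD^2\tau^{r/2-1}\Bigl((2+\kappa)(3+\kappa)^2+\tfrac12(2+\kappa)^2\Bigr)
  \le L(3+\kappa)^3D^2\tau^{r/2-1}\le B\tau^{r/2}.
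\]
So Theorem~\ref{thm:main} also holds with $y_k$ in place of $x_k$.

\paragraph{Conclusion}
The accelerated rate of Algorithm~\ref{alg} rests on three properties of its subproblem. Its objective is strongly convex, it is at most the proximal objective at the proximal point, and its cuts accumulate. The smooth interpolant of \cite{FN,FS} explains where the subproblem comes from, but the rate does not depend on it. We have not treated the separate result of \cite[Section~3]{FS}, which concerns a different algorithm for objectives with a piecewise linear part. We also do not know whether the logarithmic factor, which the method of \cite{LMZ} avoids, is necessary for Algorithm~\ref{alg}.

\end{document}
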